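\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gcx}{\mathcal{G}_{\mathrm{cx}}}
\newcommand{\Gsg}{\mathcal{G}_{\mathrm{sg}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VL}{V_{\mathsf{LIN}}}

\title{Distributional Robustness of the Holmstr\"om--Milgrom Contract\\ When Signals Are Noisy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard formula for the trade-off between risk and incentives is the best linear contract for an agent with exponential utility whose effort is measured with additive normal noise. In the static model this contract is not optimal: Mirrlees showed that rare, severe penalties approach the first best. We show that distributional ambiguity restores its optimality when the signal is noisy. The principal knows only that the noise is independent of effort and no riskier than $N(0,\sigma^2)$. Effort is one-dimensional with strongly convex cost, and she may offer any contract whose penalties grow subquadratically.

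For a Lipschitz benefit and every $\sigma$ above an explicit threshold, the Holmstr\"om--Milgrom contract is exactly max-min optimal. With linear benefit and quadratic cost, it is the unique optimum up to null sets if the agent's share $b$ is at most $1/5$ and the standard deviation of his pay is at most a sixth of his risk tolerance. At any level of pay risk, the same holds once $b$ is small enough. An example shows that some lower bound on the curvature of the cost is necessary. The proof combines the participation constraint under normal noise with the incentive constraint under a second distribution, which is fitted to the contract by a fixed point argument. We extend the result to several signals and, for quadratic costs, to common agency. For a mean--variance agent with quadratic cost, we also show that the multitask formula is max-min optimal when only two moments are known, provided the benefit is concave and the standard deviation of pay is below his risk tolerance.
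\end{abstract}

\section{Introduction}

Much of applied contract theory rests on one model. An agent with constant absolute risk aversion $r$ chooses effort $a$ at cost $ka^2/2$. The principal values effort at $\theta a$ and observes $x=a+\eps$, where $\eps\sim N(0,\sigma^2)$. The best linear contract has slope
\begin{equation}\label{eq:hm}
\beta^*=\frac{\theta}{1+r\sigma^2k}.
\end{equation}
The restriction to linear contracts is costly. By punishing only very low signals, the principal can approach the first best \citep{mirrlees}. \citet{hm87} justified \eqref{eq:hm} in a different model, where the agent controls the drift of a Brownian motion and watches its path. They also suggested that the real appeal of linear contracts is their robustness.

Later work has made robustness precise \citep{carroll,drt}. In particular, \citet{zuo} shows that linear contracts are max-min optimal when the principal knows that the signal is unbiased but does not know its distribution. These linearity theorems concern a risk-neutral agent with limited liability, so neither $r$ nor $\sigma$ enters the contract. Moreover, the adversary of \citet{drt} and \citet{zuo} chooses a separate distribution for each action. We ask whether distributional robustness justifies formula \eqref{eq:hm} itself, in the static model, against an adversary who chooses only one distribution of additive noise.

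\subsection{Our Setting and Results}

We keep the classical model and weaken one assumption. The principal knows only that the noise is a mean-preserving contraction of $N(0,\sigma^2)$, that is, unbiased and no riskier than the normal. Effort is a scalar with cost $c$, where $c''\ge k>0$. Contracts may be discontinuous or non-monotone, and penalties may be unbounded if they grow subquadratically. A linear contract inducing $a$ must pay $c(a)$ plus the risk premium $r\sigma^2c'(a)^2/2$.

Our main result (Theorem~\ref{thm:premium}) is that when $r\sigma^2k\ge4$, no contract can robustly avoid this premium. Under some compatible noise, the agent either rejects the contract or is paid the full premium for the action he takes. The one exception is an action whose marginal cost exceeds an explicit threshold, where he is paid at least a fraction $1-8/(5r\sigma^2k)$ of the premium.

It follows that, for any Lipschitz benefit, the Holmstr\"om--Milgrom contract is exactly max-min optimal for all sufficiently large $\sigma$ (Corollary~\ref{cor:noisy}). In the model behind \eqref{eq:hm}, let $b=\beta^*/\theta$ be the agent's share and let $\rho^*=r\sigma\beta^*$. The contract is the unique optimum, up to null sets, if
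\[
b\le\tfrac15\ \text{ and }\ \rho^*\le\tfrac16,\qquad\text{or}\qquad b\le\frac1{100(1+\rho^{*2})^2}.
\]
Whenever $b\le1/5$, it earns at least a fraction $1-8b/5$ of the optimal guarantee (Theorem~\ref{thm:lq}). With known normal noise it earns only a fraction $b$ of the supremum. The condition on $r\sigma^2k$ cannot simply be dropped (Proposition~\ref{prop:counter}).

\paragraph{The two-distribution approach.} A robust contract must be acceptable under normal noise, and this bounds its penalties. We construct a second, safer distribution under which the agent's incentive constraint turns that bound into a lower bound on his expected wage. The construction must be tuned to the action the agent takes, which in turn depends on the distribution. We close this loop with a fixed point, which we call a self-inducing action after the related notion of \citet{zuo}. Under our distributions the agent's problem is strictly concave for \emph{every} contract, so the first-order approach need not be assumed.

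\paragraph{Extensions.} The result extends to several signals of one effort (Proposition~\ref{prop:signals}) and, for quadratic costs, to common agency (Corollary~\ref{cor:common}). For several tasks we consider a mean--variance agent with quadratic cost, and a principal with concave benefit who knows two moments. If the standard deviation of pay is below the agent's risk tolerance, the multitask linear contract forms a saddle point with a reflected gamma noise (Theorem~\ref{thm:mv}).

\subsection{Related Work}

\paragraph{Robust contracts.} \citet{carroll} derives linear contracts from ambiguity about the set of actions. \citet{drt} introduce the model with known means, \citet{liwang} restrict its ambiguity set, and \citet{zuo} treats multidimensional signals and several parties. \citet{yukong} obtain linear contracts when incentive constraints must hold throughout an uncertainty set. We impose no such constraint: the agent may act differently under different distributions.

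\paragraph{Additive noise.} Earlier foundations for linearity in this setting give the agent more freedom. He sees the noise as it unfolds in \citet{hm87}, sees it before acting in \citet{eg} and \citet{cm}, and can add risk of his own in \citet{bgs}. The closest of these is \citet{cm}, where the noise distribution is unknown and the agent is risk neutral. \citet{dr} design tournaments for risk-neutral agents under unknown additive noise. We know of no earlier derivation of \eqref{eq:hm} as an exact optimum for an expected-utility agent who acts once, before the noise is realized.

\paragraph{Techniques.} We compare distributions with the single-crossing criterion of \citet{kn}. That gamma distributions can make linear pay optimal for particular preferences is known from Bayesian models \citep{hkv}. In Theorem~\ref{thm:mv} we match such a distribution to prescribed moments. The linear common agency equilibrium in Section~\ref{sec:lq} is the standard one \citep{dixit}. Our contribution there is its robustness to nonlinear deviations.

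\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} presents the main theorem and the steps of its proof. Section~\ref{sec:multi} treats several signals and tasks, and Section~\ref{sec:lq} treats quadratic costs. The remaining proofs are in the appendix.

\section{Principal-Agent Problem with Additive Noise}\label{sec:model}

The agent chooses $a\in\A=[0,\bar a]$. His cost $c$ is twice continuously differentiable, with $c(0)=c'(0)=0$ and $c''\ge k>0$. The principal is risk neutral and has a continuous benefit $u(a)$. She observes $x=a+\eps$, where the distribution $G$ of $\eps$ does not depend on $a$.

A \emph{contract} is a Borel function $w:\R\to\R$ such that $w(x)+\eta x^2$ is bounded below for every $\eta>0$. This covers affine contracts, Mirrlees's step contracts, and every payment rule that is bounded below. The agent's utility is $-\exp(-r(w(x)-c(a)))$ with $r>0$. He therefore maximizes $\CE_G(a)-c(a)$, where
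\[
\CE_G(a)=-\frac1r\log\E_G\,e^{-rw(a+\eps)}.
\]
The timing is as follows.
\begin{enumerate}
\item The principal offers $w$.
\item The agent, who knows $G$, accepts if $\max_a[\CE_G(a)-c(a)]\ge0$, and then takes a maximizing action.
\item The noise is realized and the agent is paid.
\end{enumerate}
The principal's payoff $V_P(w;G)$ is $u(a)-\E_G\,w(a+\eps)$ after acceptance and $0$ after rejection. Conventions for multiple or nonexistent maximizers play no role in our results.

\paragraph{Linear Contracts.} As is customary in this model, a linear contract includes a fixed wage. For $a\in\A$, define the risk premium and the \emph{Holmstr\"om--Milgrom contract} by
\[
\pi(a)=\tfrac12r\sigma^2c'(a)^2,\qquad \psi_a(x)=c(a)+\pi(a)+c'(a)(x-a).
\]
The classical value is $\VL=\VL(\sigma^2)=\max_{a}[u(a)-c(a)-\pi(a)]$. We assume $\VL\ge0$, which holds if $u(0)\ge0$.

\section{Robustness of Linear Contracts}\label{sec:main}

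Write $X\cx Y$ if $\E f(X)\le\E f(Y)$ for all convex $f$.

\begin{definition}[Compatible Distributions]
Let $\Gcx$ be the set of distributions with $\eps\cx N(0,\sigma^2)$. Let $\Gsg$ be the set with $\E e^{t\eps}\le e^{\sigma^2t^2/2}$ for all $t\in\R$. The compatible distributions form any set $\G$ with $\Gcx\subseteq\G\subseteq\Gsg$.
\end{definition}

All of these distributions have mean zero. The principal maximizes her guarantee $V_P(w)=\inf_{G\in\G}V_P(w;G)$.

\begin{assumption}[Noisy Signal]\label{ass}
$\gamma:=r\sigma^2k\ge4$.
\end{assumption}

Fix a threshold $\rho_0$ such that
\begin{equation}\label{eq:rho0}
\rho_0=\tfrac25,\qquad\text{or}\qquad \rho_0>\tfrac25\ \text{ and }\ 24(2+\rho_0^2)^2\le\gamma .
\end{equation}
We compare it with $r\sigma c'(a)$, the standard deviation of pay under $\psi_a$ and normal noise, measured in units of the risk tolerance $1/r$.

\begin{theorem}[The Robust Risk Premium]\label{thm:premium}
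Suppose Assumption~\ref{ass} holds. For every contract $w$ there is $G\in\Gcx$ under which the agent has a unique best action $a$, and either rejects $w$ or is paid
\[
\E_G\,w(a+\eps)\ \ge\
\begin{cases}
c(a)+\pi(a)&\text{if }r\sigma c'(a)\le\rho_0,\\[2pt]
c(a)+\bigl(1-\frac{8}{5\gamma}\bigr)\pi(a)&\text{otherwise.}
\end{cases}
\]
In the first case, equality implies $w=\psi_a$ almost everywhere.
\end{theorem}

\begin{theorem}[Robustness of Linear Contracts]\label{thm:main}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item $\VL(\sigma^2)\le\sup_wV_P(w)\le\VL\bigl(\sigma^2-\frac8{5rk}\bigr)$.
\item Suppose in addition that
\begin{equation}\label{eq:star}
u(a)-c(a)-\Bigl(1-\frac8{5\gamma}\Bigr)\pi(a)<\VL\quad\text{whenever }r\sigma c'(a)>\rho_0 .
\end{equation}
Then $\max_wV_P(w)=\VL$, and the best Holmstr\"om--Milgrom contract attains it. If $\VL>0$, every optimal contract equals an optimal Holmstr\"om--Milgrom contract almost everywhere.
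\end{enumerate}
\end{theorem}

Condition \eqref{eq:star} holds for every $u$ if $r\sigma c'(\bar a)\le\rho_0$. It also holds when the signal is noisy enough.

\begin{cor}\label{cor:noisy}
Suppose $u(a)\le u(0)+La$ on $\A$, and $\sigma\ge\max\{2/\sqrt{rk},\,9L/k\}$. Then the best Holmstr\"om--Milgrom contract is max-min optimal.
\end{cor}

We now develop the proof. Measuring signals and effort in units of $\sigma$, and money in units of $1/r$, we may assume $r=\sigma=1$ and $c''\ge\gamma$. Throughout, $Z,Z'$ are standard normal and $T$ is standard exponential, all independent. The normal density and distribution function are $\varphi$ and $\Phi$.

\paragraph{Step 1: The Guarantee of a Linear Contract.}
\begin{observation}\label{obs}
For every $a\in\A$ and $G\in\Gsg$, $V_P(\psi_a;G)=u(a)-c(a)-\pi(a)$.
\end{observation}
Indeed, $\CE_G(a')=\psi_a(a')-\log\E_Ge^{-c'(a)\eps}$. The last term does not depend on $a'$, so the agent chooses $a$. It is at most $\pi(a)$, so he accepts.

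\paragraph{Step 2: A Family of Safer Distributions.}
The family has two parameters. In the proof, $\rho$ will be the marginal cost of the agent's action, and $\delta$ will be that action minus the one he takes under normal noise.

\begin{definition}\label{def:xi}
Let $\rho\ge0$ and $\delta\le3\rho/8$. If $\delta\le-\rho$, set $\xi_{\rho,\delta}=Z$. Otherwise define $d\ge0$, $s\in(0,1]$ and $\kappa>0$ by
\[
s=\frac1{1+d^2},\qquad d+(1-s^2)\rho=\delta_+,\qquad \kappa=\delta+s^2\rho,
\]
where $\delta_+=\max\{\delta,0\}$, and set
\[
X=\frac1\rho\log\bigl(e^{\rho sZ}+\tau T\bigr),\qquad \xi_{\rho,\delta}=X-\kappa .
\]
Here $\tau>0$ is the unique number for which $\E X=\kappa$.
\end{definition}

Both $d$ and $\tau$ are well defined, since $d+(1-s^2)\rho$ increases continuously from $0$ to $\infty$ in $d$, and $\E X$ does so in $\tau$. Adding $\tau T$ raises low realizations much more than high ones. It thus thins the left tail, on which Mirrlees's contracts rely.

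\begin{lemma}[Compatibility]\label{lem:cx}
$\xi_{\rho,\delta}\cx Z$.
\end{lemma}

\paragraph{Step 3: From Participation to Wages.}
The next lemma bounds the expected wage under $\xi_{\rho,\delta}$ by the certainty equivalent under normal noise. Its hypothesis says that an agent with marginal cost $\rho$ does not gain, to first order, by lowering his effort.

\begin{lemma}[Wage Inequality]\label{lem:wage}
Let $-\rho<\delta\le3\rho/8$, let $\xi=\xi_{\rho,\delta}$, and let $w$ be a contract. Then $t\mapsto e^{\rho t}\,\E e^{-w(t+\xi)}$ is differentiable. If its derivative at $t=a$ is at most $0$, then
\[
\E\,w(a+\xi)\ \ge\ -\log\E e^{-w(a-\delta+Z)}+\rho\delta+\frac{\rho^2}2-\min\Bigl\{(1+\rho^2)\delta_+^2,\ \frac{\rho\delta_+}2\Bigr\}.
\]
Equality implies that $w(x)-\rho x$ is almost everywhere constant.
\end{lemma}

\paragraph{Step 4: Concavity for Every Contract.}
Call a random variable $\xi$ \emph{$K$-smooth} if $t\mapsto\log\E e^{-w(t+\xi)}+Kt^2/2$ is convex for every contract $w$. If the noise is $K$-smooth with $K<\gamma$, the agent's objective is strictly concave whatever contract he is offered.

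\begin{lemma}[Smoothness]\label{lem:smooth}
$Z$ is $1$-smooth. The variable $\xi_{\rho,\delta}$ is $2$-smooth if $\rho\le2/5$, and it is $23(2+\rho^2)^2$-smooth for every $\rho$.
\end{lemma}

\paragraph{Step 5: A Self-Inducing Action.}
Fix $w$, and let $a_0$ be the agent's unique best action under normal noise. For each conjectured action $p\in\A$ we define a noise $\eps_p$. When $c'(p)$ is large, it keeps a normal component to preserve smoothness. Let $\lambda_0=1-\frac4{3\gamma}$ and
\begin{gather*}
\lambda=\min\Bigl\{1,\max\Bigl\{\lambda_0,\frac{\rho_0^2}{c'(p)^2}\Bigr\}\Bigr\},\qquad
\rho=\sqrt\lambda\,c'(p),\qquad \delta=\frac{p-a_0}{\sqrt\lambda},\\
\eps_p=\sqrt\lambda\,\xi_{\rho,\delta}+\sqrt{1-\lambda}\,Z',
\end{gather*}
with $\lambda=1$ at $p=0$. Since $p\le c'(p)/\gamma$ and $\gamma\lambda\ge8/3$, we have $\delta\le3\rho/8$, as required. The convex order is preserved by adding independent noise, so $\eps_p\cx Z$.

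\begin{lemma}[Existence of a Self-Inducing Action]\label{lem:fixed}
There is $a\in\A$ that is the agent's unique best action under the noise $\eps_a$.
\end{lemma}

To see how the steps combine, suppose $0<c'(a)\le\rho_0$, so that $\lambda=1$. If the agent accepts under normal noise, Lemma~\ref{lem:wage} gives
\[
\E\,w(a+\eps_a)\ \ge\ c(a_0)+c'(a)(a-a_0)+\pi(a)-(1+\rho_0^2)(a-a_0)^2 .
\]
By strong convexity, the first two terms sum to at least $c(a)+\frac\gamma2(a-a_0)^2$. This absorbs the last term and leaves $c(a)+\pi(a)$. Appendix~\ref{app:main} gives the details.

\section{Beyond a Single Signal}\label{sec:multi}

\subsection{Multiple Signals}

Suppose effort is scalar but the principal observes the vector $x=am+\eps$, where $m\ne0$. She knows that $\eps\cx N(0,\Sigma)$, with $\Sigma$ positive definite. Contracts satisfy the same growth condition in $\|x\|$.

\begin{proposition}\label{prop:signals}
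Let $\sigma^2=1/(m^\top\Sigma^{-1}m)$. Under Assumption~\ref{ass} and \eqref{eq:star}, the best Holmstr\"om--Milgrom contract on the index $\sigma^2m^\top\Sigma^{-1}x$ is max-min optimal.
\end{proposition}
\begin{proof}
The index equals $a$ plus a noise in $\Gcx$, so this contract guarantees $\VL$. Conversely, if $\xi\cx N(0,\sigma^2)$ then $\xi m\cx N(0,\Sigma)$, because $\sigma^2mm^\top\preceq\Sigma$. Now apply Theorem~\ref{thm:premium} and \eqref{eq:star} to the contract $t\mapsto w(tm)$.
\end{proof}

\subsection{Multiple Tasks}

We next take the multitask model of \citet{hm91}, with its mean--variance objective as the agent's preference. Effort is $a\in\R^n$ and costs $c(a)=\frac12a^\top Ca$. The benefit $u$ is concave and differentiable, with $u(0)\ge0$. The agent maximizes $\E w-\frac r2\Var w-c(a)$ and has outside option $0$. The principal knows only that $x$ has mean $Ma$ and covariance $\Sigma$. The matrices $C$ and $\Sigma$ are symmetric and positive definite.

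A slope $\beta$ induces $a(\beta)=C^{-1}M^\top\beta$. Let $\beta^*$ maximize $u(a(\beta))-c(a(\beta))-\frac r2\beta^\top\Sigma\beta$, and call the maximum $\VL$.

\begin{theorem}[Multitask Saddle Point]\label{thm:mv}
Suppose $v:=r^2\beta^{*\top}\Sigma\beta^*$ lies in $(0,1)$.
\begin{enumerate}
\item The linear contract with slope $\beta^*$ and binding participation earns $\VL$ under all signal distributions with the given moments, even if the noise depends on the action.
\item Let $Y$ be gamma distributed with mean $1$ and variance $v$. Let $\mu=r\Sigma\beta^*$, and let $\eps^\perp\sim N(0,\Sigma-\mu\mu^\top/v)$ be independent of $Y$. The signal
\[
x=Ma+\frac{1-Y}{v}\,\mu+\eps^\perp
\]
has the given moments, and under it no Borel contract of polynomial growth earns more than $\VL$.
\end{enumerate}
\end{theorem}

Here one distribution works for all contracts, so menus and lotteries over contracts do not help either. If $u(a)=\theta^\top a$, then $v<1$ holds for every $M$ and $\Sigma$ as long as the first-best surplus $\frac12\theta^\top C^{-1}\theta$ is below $2/r$. The proofs are in Appendix~\ref{app:mv}.

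\section{Optimal and Equilibrium Contracts with Quadratic Costs}\label{sec:lq}

We return to the model of Section~\ref{sec:model}, with $c(a)=ka^2/2$. Let $b=1/(1+\gamma)$.

\subsection{Optimal Contracts in the Bilateral Setting}

\begin{theorem}\label{thm:lq}
Let $u(a)=\theta a$ with $\theta>0$ and $\bar a\ge\theta/k$. Let $\psi^*$ be the Holmstr\"om--Milgrom contract with slope $\beta^*=b\theta$, and let $\rho^*=r\sigma\beta^*$.
\begin{enumerate}
\item If $b\le1/5$, then $V_P(\psi^*)\ge(1-8b/5)\sup_wV_P(w)$.
\item The contract $\psi^*$ is max-min optimal, and is the only optimal contract up to null sets, if
\begin{equation}\label{eq:region}
b\le\tfrac15\ \text{ and }\ \rho^*\le\tfrac16,\qquad\text{or}\qquad b\le\frac1{100(1+\rho^{*2})^2}.
\end{equation}
\end{enumerate}
\end{theorem}

For example, a $5\%$ commission earns $5\%$ of what the principal could approach if she knew the noise to be normal. It earns at least $92\%$ of the optimal guarantee at any level of pay risk, and all of it if $\rho^*\le1/6$.

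\subsection{Equilibrium in Common Agency}

Now $n$ principals have benefits $\theta_ia$, with $\Theta=\sum_i\theta_i>0$ and $\bar a\ge\Theta/k$. They offer contracts simultaneously, and the agent accepts all of them or none. Each principal maximizes her own guarantee.

\begin{cor}\label{cor:common}
Let $\beta=\Theta/(1+n\gamma)$, and suppose \eqref{eq:region} holds with $\rho^*=r\sigma\beta$. Then there are linear contracts with slopes $\theta_i-\gamma\beta$ from which no principal can profitably deviate to any contract.
\end{cor}

\section{Conclusion}

When the signal is noisy enough, the classical trade-off between risk and incentives is the exact solution of a static problem. It suffices that the principal treats the normal distribution as an upper bound on risk. We have not optimized the constants, but some condition like Assumption~\ref{ass} is needed.

\begin{proposition}\label{prop:counter}
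Let $r=\sigma=1$ and $\G=\Gcx$. There is an instance of the model of Section~\ref{sec:model} with $c'\le2/5$, and with $k$ small, in which some contract has $V_P(w)>\VL$.
\end{proposition}

In the example, agents who face different distributions choose actions far apart, so one contract works like a menu. We leave open the exact boundary between the two regimes, and the multitask problem with exponential utility.

\appendix

\section{Proofs of the Main Robustness Result}\label{app:main}

We keep the normalization $r=\sigma=1$ through the proof of Theorem~\ref{thm:premium}. Let $-\rho<\delta\le3\rho/8$. Definition~\ref{def:xi} gives
\begin{equation}\label{eq:params}
d\le\delta_+\le\tfrac38\rho,\qquad s^2\ge\tfrac58,\qquad d^2<0.27,\qquad \kappa\le\tfrac{11}8\rho,
\end{equation}
and $\kappa=\rho+d$ if $\delta>0$. Let $\varphi_s$ be the density of $sZ$. Conditioning on $sZ$ shows that the density $g$ and the distribution function $F$ of $X$ satisfy
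\begin{equation}\label{eq:ode}
g(x)=\frac\rho\tau e^{\rho x}\int_{-\infty}^x\varphi_s(y)\,e^{-(e^{\rho x}-e^{\rho y})/\tau}\,dy,\qquad
F(x)+\frac\tau\rho e^{-\rho x}g(x)=\Phi(x/s).
\end{equation}
Since $\log(e^{\rho sZ}+\tau T)$ is convex in $Z$, Jensen's inequality and integration by parts give
\begin{equation}\label{eq:tau}
\rho\kappa\ \ge\ \E\log(1+\tau T)=\E\frac{\tau}{1+\tau T}\ \ge\ \frac\tau{1+\tau}.
\end{equation}
Also $\rho\kappa\ge\log\tau+\E\log T\ge\log\tau-0.58$, so $\tau\le2e^{\rho\kappa}$.

\begin{proof}[Proof of Lemma~\ref{lem:cx}]
We may assume $\delta>-\rho$. Let
\[
D(x)=F(x)-\Phi(x-\kappa),\qquad R(x)=e^{\rho x}\,\frac{\Phi(x/s)-\Phi(x-\kappa)}{\varphi(x-\kappa)},\qquad W(x)=\exp(e^{\rho x}/\tau).
\]
By \eqref{eq:ode},
\[
(WD)'(x)=\frac\rho\tau\,W(x)\,\varphi(x-\kappa)\Bigl(R(x)-\frac\tau\rho\Bigr).
\]
We claim that $R$ is nondecreasing on $\{x:\kappa+d^2x>0\}$, which is the set where it is positive. Given the claim, $WD$ starts from $0$ at $-\infty$ and is first nonincreasing, then nondecreasing. So $D$ changes sign at most once, from negative to positive. Equality of means gives $\int D=0$. Hence $\int_{-\infty}^xD\le0$ for all $x$, which means $X\cx\kappa+Z$.

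To prove the claim, put $m=x-\kappa+\rho$. Differentiation shows that $R'(x)$ has the sign of
\[
S=d^2\varphi(x/s)+\int_{m-\rho}^{x/s}(m-z)\varphi(z)\,dz .
\]
If $x/s\le m$, the integrand is nonnegative. This covers $\delta\le0$, where $s=1$ and $\kappa\le\rho$. So let $\delta>0$, in which case $m=x-d$, and suppose $\ell:=x/s-m=d+d^2x>0$. Then
\[
S=d^2\varphi(x/s)+\int_0^\rho t\varphi(m-t)\,dt-\int_0^\ell t\varphi(m+t)\,dt .
\]

\emph{Case 1: $x\le d$.} Here $\ell\le d/s$, and $\varphi(z)\le e^{d^2/(2s^2)}\varphi(x/s)$ for all $z\le x/s$. By \eqref{eq:params}, the last integral is at most $\frac45e^{0.216}d^2\varphi(x/s)<d^2\varphi(x/s)$.

\emph{Case 2: $x>d$ and $\ell\le\rho$.} Here $m>0$, so $\varphi(m-t)\ge\varphi(m+t)$ for $t\ge0$, and $S\ge0$.

\emph{Case 3: $\ell>\rho$.} Here $d^2x>\rho-d\ge5\rho/8$, so $m>\frac{5\rho}{8d^2}-\frac{3\rho}8\ge\frac\rho{4d^2}$. As $d\le3\rho/8$, this gives $m\rho>1$. Let $\nu=\E[Z\mid Z>m-\rho]$. The conditional variance is $1-\nu(\nu-m+\rho)$, which would be negative if $\nu>m$. Thus $\nu\le m$, that is, $\int_{m-\rho}^\infty(m-z)\varphi(z)\,dz\ge0$. Truncating this integral at $x/s>m$ only increases it, so $S\ge0$.
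\end{proof}

Lemma~\ref{lem:cx} gives $\E e^{\xi^2/4}\le\sqrt2$ for each of our noises $\xi$. Suppose $\Psi$ is Borel and $|\Psi(x)|=O_\eta(e^{\eta x^2})$ on $\R$ for every $\eta>0$. Then $\E\Psi(t+\xi)^2$ is bounded uniformly over these noises and bounded $t$. The Cauchy--Schwarz inequality now gives the following fact.
\begin{equation}\label{eq:cont}
\E\Psi(t+\xi)\text{ is continuous in the law of }t+\xi\text{, in total variation, for bounded }t.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:wage}]
Let $U=e^{-w}$, $\Psi(y)=U(y-\kappa)e^{\rho y}$ and $q(x)=e^{-\rho x}g(x)$. The function in the statement is $H(t)=\int\Psi(y)q(y-t)\,dy$. Differentiating \eqref{eq:ode} gives $-q'=\frac\rho\tau(g-\varphi_s)$. By Fubini's theorem,
\[
H(t_2)-H(t_1)=\frac\rho\tau\int_{t_1}^{t_2}\bigl[\E\Psi(t+X)-\E\Psi(t+sZ)\bigr]dt .
\]
The integrand is continuous by \eqref{eq:cont}, so $H$ is differentiable. If $H'(a)\le0$, then
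\begin{align*}
\E\bigl[U(a+\xi)e^{\rho\xi}\bigr]&\le e^{-\rho\kappa}\,\E\bigl[U(a-\kappa+sZ)e^{\rho sZ}\bigr]\\
&=e^{-\rho\delta-s^2\rho^2/2}\,\E U(a-\delta+sZ)\ \le\ \frac1s\,e^{-\rho\delta-s^2\rho^2/2}\,\E U(a-\delta+Z).
\end{align*}
The equality shifts $Z$ by $\rho s$ and uses $\kappa=\delta+s^2\rho$. The last step uses $\varphi_s\le\varphi/s$.

Since $\E\xi=0$, Jensen's inequality bounds the left side below by $e^{-\E w(a+\xi)}$. As $g>0$, equality there forces $w(x)-\rho x$ to be almost everywhere constant. Taking logarithms gives the stated inequality with $\Gamma=\frac12(1-s^2)\rho^2+\log(1+d^2)$ in place of the minimum.

It remains to bound $\Gamma$. From $1-s^2\le2d^2$ we get $\Gamma\le(1+\rho^2)d^2\le(1+\rho^2)\delta_+^2$. From $d\le\rho/2$ we get $\Gamma\le\frac12\rho(\delta_+-d)+d^2\le\frac12\rho\delta_+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Suppose a density $g$ satisfies $(\log g)''\ge-K$. Then $t\mapsto g(x-t)e^{Kt^2/2}$ is log-convex for each $x$. Integrals of log-convex functions are log-convex, so the variable is $K$-smooth. This settles $Z$.

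For $X$, substitute $y=x-t$ in \eqref{eq:ode}:
\[
g(x)=\frac\rho\tau e^{\rho x}\int_0^\infty\varphi_s(x-t)e^{-h(x,t)}\,dt,\qquad h(x,t)=\frac{e^{\rho x}(1-e^{-\rho t})}\tau .
\]
The normalized integrand is the conditional density of $X-sZ$ given $X=x$, and $h$ is the corresponding value of $T$. The logarithm of the integrand has second $x$-derivative $-s^{-2}-\rho^2h$. The quantity $(\log g)''$ is the average of this plus a variance, so
\begin{equation}\label{eq:curv}
(\log g)''(x)\ge-s^{-2}-\rho^2\,\E[T\mid X=x].
\end{equation}
Let $f$ be the density of $e^{\rho sZ}$ and let $v=\rho^2s^2$. Given $X=x$, the density of $T$ is $p(t)\propto e^{-t}f(e^{\rho x}-\tau t)$ on $0<t<e^{\rho x}/\tau$. For $z\in\R$,
\[
\log f(e^z)=\text{const}-\frac{(z+v)^2}{2v},\qquad -\frac{f'}{f}(e^z)=\Bigl(1+\frac zv\Bigr)e^{-z}\le\frac{e^{v-1}}v .
\]

\emph{Case $\rho\le2/5$.} By \eqref{eq:params}, $\rho\kappa\le0.22$ and $s^{-2}\le1.046$. So \eqref{eq:tau} gives $\tau\le1.763\rho^2$, and
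\[
\tau e^{v-1}/v\le1.763\cdot1.046\cdot e^{-0.84}<0.8 .
\]
Thus $(\log p)'\le-1/5$. The conditional law of $T$ is therefore dominated, in the likelihood ratio order, by an exponential law with mean $5$. By \eqref{eq:curv}, $(\log g)''\ge-1.046-0.8>-2$.

\emph{Case $\rho>2/5$.} Here $v\ge1/10$. For $z\ge z_1:=2\rho\kappa+7$, the bound $1+10z\le8e^{z/2}$ gives
\[
\tau(1+z/v)e^{-z}\le16e^{\rho\kappa-z/2}\le\tfrac12 .
\]
So, as $t$ increases, $\log f(e^{\rho x}-\tau t)$ grows at rate at most $1/2$ while its argument exceeds $e^{z_1}$. After that it grows by at most $B=(z_1+v)^2/(2v)$ in total. Hence $p(t+y)\le e^{B-y/2}p(t)$ for $t,y>0$. Integrating in $t$ gives $\Pr(T>y\mid X=x)\le e^{B-y/2}$, and so $\E[T\mid X=x]\le2B+2$. By \eqref{eq:params} and \eqref{eq:curv},
\[
-(\log g)''\le\tfrac85+2\rho^2+\tfrac85\bigl(7+\tfrac{15}4\rho^2\bigr)^2\le23(2+\rho^2)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
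\emph{Uniqueness of the best action.} If $\xi$ is $K$-smooth, then $\sqrt\lambda\,\xi$ is $K/\lambda$-smooth. Conditioning on one of the two summands of $\eps_p$ shows that $\eps_p$ inherits the smoothness of the other.

If $\lambda=\lambda_0$, the normal summand is $\frac34\gamma$-smooth. If $\lambda>\lambda_0$, then $\rho\le\rho_0$. In that case Lemma~\ref{lem:smooth} and \eqref{eq:rho0} show that $\xi_{\rho,\delta}$ is $K$-smooth with $K<\gamma-\frac43\le\gamma\lambda$. In both cases the agent's objective under $\eps_p$ is strictly concave.

\emph{Continuity.} Write
\[
\xi_{\rho,\delta}=sZ+\rho^{-1}\log(1+\tau Te^{-\rho sZ})-\kappa .
\]
On $\{\delta>-\rho\}$ the parameters $s,\kappa,\tau$ are continuous in $(\rho,\delta)$, because they solve continuous, strictly monotone equations. As $(\rho,\delta)$ approaches the set $\{\delta\le-\rho\}$, we have $s\to1$ and $\kappa\to0$, and \eqref{eq:tau} gives $\tau/\rho\to0$.

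So, given $T$ and $Z'$, the signal $a+\eps_p$ is a function of $Z$ with positive derivative, and both the function and its derivative are continuous in $(a,p,Z)$. By Scheff\'e's lemma, its conditional law is continuous in $(a,p)$ in total variation. The same then holds for its unconditional law. By \eqref{eq:cont}, the agent's objective is jointly continuous in $(a,p)$.

The unique best action is therefore a continuous function of $p$, from $\A$ to $\A$. It has a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:premium}]
If the agent rejects under normal noise, we are done. So assume
\begin{equation}\label{eq:ir}
-\log\E e^{-w(a_0+Z)}\ge c(a_0).
\end{equation}
Take $a$ from Lemma~\ref{lem:fixed}, with its parameters $\lambda,\rho,\delta$, and let $G$ be the law of $\eps_a$.

Suppose first that $\delta\le-\rho$. Then $G$ is standard normal, so $a=a_0$. This forces $\delta=\rho=0$ and $a=0$. By Jensen's inequality and \eqref{eq:ir}, $\E w(Z)\ge0$, with equality only if $w=0=\psi_0$ almost everywhere.

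Otherwise $\rho>0$ and $a>0$. Put $\beta=c'(a)$, $\Delta=a-a_0$ and $\xi=\xi_{\rho,\delta}$, and define the contract
\[
\tilde w(y)=-\log\E\exp\bigl(-w(\sqrt\lambda\,y+\sqrt{1-\lambda}\,Z')\bigr).
\]
Then $J(t):=\E e^{-w(t+\eps_a)}=\E e^{-\tilde w(t/\sqrt\lambda+\xi)}$. Since $a>0$ minimizes $\log J+c$ on $\A$, we have $(\log J)'(a)+\beta\le0$. This is the hypothesis of Lemma~\ref{lem:wage} for $\tilde w$ at the point $a/\sqrt\lambda$.

Moreover, $\E e^{-\tilde w(a_0/\sqrt\lambda+Z)}=\E e^{-w(a_0+Z)}$, and Jensen's inequality gives $\E w(a+\eps_a)\ge\E\tilde w(a/\sqrt\lambda+\xi)$. We combine these with Lemma~\ref{lem:wage}, with \eqref{eq:ir}, and with $c(a_0)+\beta\Delta\ge c(a)+\frac\gamma2\Delta^2$. Since $\rho\delta=\beta\Delta$, we obtain
\[
\E w(a+\eps_a)\ \ge\ c(a)+\frac{\lambda\beta^2}2+\frac\gamma2\Delta^2-\min\Bigl\{\frac{(1+\rho^2)\Delta_+^2}\lambda,\ \frac{\beta\Delta_+}2\Bigr\}.
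\]

If $\beta\le\rho_0$, then $\lambda=1$ and $1+\rho^2\le\gamma/2$. The right side is then at least $c(a)+\pi(a)$. If the wage equals $c(a)+\pi(a)$, then Lemma~\ref{lem:wage} holds with equality, and so $w=\psi_a$ almost everywhere.

In general $\frac\gamma2\Delta^2-\frac12\beta\Delta_+\ge-\frac{\beta^2}{8\gamma}$. So the right side is at least $c(a)+(\lambda_0-\frac1{4\gamma})\pi(a)$, and $\lambda_0-\frac1{4\gamma}=1-\frac{19}{12\gamma}\ge1-\frac8{5\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Observation~\ref{obs}. For the upper bounds, evaluate $w$ at the distribution from Theorem~\ref{thm:premium}. Rejection yields $0\le\VL$. Acceptance yields at most $u(a)-c(a)-(1-\frac8{5\gamma})\pi(a)$. This proves part 1, since $(1-\frac8{5\gamma})\sigma^2=\sigma^2-\frac8{5rk}$.

Under \eqref{eq:star}, acceptance yields less than $\VL$ if $r\sigma c'(a)>\rho_0$, and at most $u(a)-c(a)-\pi(a)\le\VL$ otherwise. If $V_P(w)=\VL>0$, we must be in the latter case with equality throughout. Then $w=\psi_a$ almost everywhere, and $\psi_a$ is optimal.
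\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
Assumption~\ref{ass} holds, so $1-\frac8{5\gamma}\ge\frac35$. If $r\sigma c'(a)>2/5$, then $\frac35\pi(a)>\frac3{25}\sigma c'(a)\ge Lc'(a)/k\ge La$, where we may take $L\ge0$. So the left side of \eqref{eq:star} is below $u(0)\le\VL$.
\end{proof}

\section{Proof of the Multitask Saddle Point}\label{app:mv}

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
Part 1 holds because both parties' payoffs under a linear contract depend only on the two moments.

For part 2, note that $v=\mu^\top\Sigma^{-1}\mu$. So $\Sigma-\mu\mu^\top/v$ is positive semidefinite, and $x$ has the given moments. Let $a^*=a(\beta^*)$ and $\delta=C^{-1}(\nabla u(a^*)-Ca^*)$. The first-order condition for $\beta^*$ reads $M\delta=\mu$. Hence $\delta^\top Ca^*=\mu^\top\beta^*=v/r$.

Suppose the agent accepts $w$ and chooses $a$. Deviating to $a-t\delta$ has the same effect on the signal as replacing $Y$ by $Y+tv$. The density $g(y)\propto y^{1/v-1}e^{-y/v}$ of $Y$ is absolutely continuous on $\R$, because $v<1$. It satisfies $-vg'/g=1-(1-v)/y$ for $y>0$. Polynomial growth allows us to differentiate expected payments through this density.

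Put $\zeta=1-r(w(x)-\E w(x))$, with the expectation taken at $a$. Then $\E\zeta=1$ and $\E\zeta^2=1+r^2\Var w$. At $t=0$, the quantity $\E w-\frac r2\Var w$ has the same derivative as $-\frac1{2r}\E\zeta^2$. The agent's first-order condition is therefore
\[
2r\,\delta^\top Ca=\E\zeta^2-(1-v)\,\E[\zeta^2/Y].
\]
By Cauchy--Schwarz, $\E[\zeta^2/Y]\ge(\E\zeta)^2/\E Y=1$. So $\frac r2\Var w\ge\delta^\top Ca-\frac v{2r}$, and participation gives
\[
u(a)-\E w\ \le\ u(a)-c(a)-\delta^\top Ca+\frac v{2r}.
\]
The right side is concave in $a$, and its gradient vanishes at $a^*$. Its maximum is thus $u(a^*)-c(a^*)-\frac v{2r}=\VL$. Rejection yields $0\le\VL$.
\end{proof}

If $u(a)=\theta^\top a$, then $v/r=(C^{-1}\theta-a^*)^\top Ca^*\le\frac14\theta^\top C^{-1}\theta$. This proves the remark after the theorem.

\section{Proofs for Section~\ref{sec:lq}}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
Here $\VL=b\theta^2/(2k)$, and $b\le1/5$ is Assumption~\ref{ass}. Theorem~\ref{thm:main} gives $V_P(w)\le\theta^2/(2k(1+\gamma-8/5))$, which proves part 1.

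For part 2, write $\beta=ka$. The left side of \eqref{eq:star} equals
\[
\VL-\frac{(\beta-\beta^*)^2}{2kb}+\frac{4\beta^2}{5k}.
\]
So \eqref{eq:star} holds if $\rho^*\le\rho_0(1-\sqrt{8b/5})$.

In the first case of \eqref{eq:region}, take $\rho_0=2/5$ and note that $\frac25(1-\sqrt{8/25})>\frac16$. In the second case, take $\rho_0=\max\{2/5,\sqrt2\rho^*\}$. Then \eqref{eq:rho0} holds because $\gamma\ge99(1+\rho^{*2})^2$, and $1-\sqrt{8b/5}>1/\sqrt2$. Theorem~\ref{thm:main} applies in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:common}]
The slopes sum to $\beta$ and induce $a=\beta/k$. The surplus $\Theta a-c(a)-\pi(a)$ is positive. Choose the fixed wages so that the aggregate contract is $\psi_a$ and the principals share this surplus equally.

Given the other contracts, principal $i$ in effect chooses the aggregate contract. Her benefit from action $a'$ is $\theta_ia'$ plus the others' expected payments, which is $(1+\gamma)\beta a'$ plus a constant. Her best Holmstr\"om--Milgrom contract for this benefit is $\psi_a$, and it has positive value. Condition \eqref{eq:star} is unaffected by the constant, so it holds by the previous proof. By Theorem~\ref{thm:main}, she has no profitable deviation.
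\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}

We choose $\beta>0$ small, then $\eta>0$ small, then $D$ large. Let $c'(a)=a$ on $[0,1/6]$. Let $c'$ then rise to $1/4$ over an interval of length $D$, and then rise with slope $1$ to $2/5$ at $\bar a$, with $c''$ continuous and positive throughout. Put $u=1+c+\pi$, so that $\VL=1$. Let $a_L=\beta$, and define $a_H$ by $c'(a_H)=1/3$. Set $h(x)=\cos x-e^{-1/2}\cos\beta+\beta^2/8$ and
\[
w_L(x)=\psi_{a_L}(x)+\eta h(x-a_L),\qquad w_H=\psi_{a_H}-\eta,\qquad w=\max\{w_L,w_H\}.
\]
All estimates below are uniform over $G\in\Gcx$. Let $m_t=e^{-t^2/2}\E e^{-t\eps}\le1$. A Holmstr\"om--Milgrom contract with slope $t$ leaves the agent the surplus $-\log m_t$. Call $G$ \emph{risky} if $m_\beta\le m_{1/3}+\beta^8$.

\medskip\noindent\emph{Step 1: Risky distributions are nearly normal.}
Let $\Lambda(x)=\E(Z-x)_+-\E(\eps-x)_+$. Then $0\le\Lambda\le\varphi$, and $\E f(Z)-\E f(\eps)=\int f''\Lambda$ for the functions $f$ used below. In particular, $1-m_t=t^2e^{-t^2/2}\int e^{-tx}\Lambda$.

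Put $I=\int e^{|x|}\Lambda$. For risky $G$ we get $\int e^{-x/3}\Lambda=O(\beta^2I+\beta^8)$. H\"older's inequality gives
\[
I\le\Bigl(\int e^{-x/3}\Lambda\Bigr)^{3/4}\Bigl(\int e^{5|x|}\varphi\Bigr)^{1/4}.
\]
Hence $I=O(\beta^6)$.

Let $\E_Q$ denote expectation under the law proportional to $e^{-\beta x}G(dx)$. For risky $G$, up to errors $O(\beta^6)$,
\[
\E\cos\eps=e^{-1/2},\qquad \E_Q\cos\eps=e^{-1/2}\cos\beta,\qquad \E_Q\sin\eps=-e^{-1/2}\sin\beta .
\]

\medskip\noindent\emph{Step 2: The two contracts separately.}
Under $w_L$, the agent's objective is
\[
-\log m_\beta-\bigl[c(a)-c(a_L)-\beta(a-a_L)\bigr]-\log\E_Qe^{-\eta h(a-a_L+\eps)} .
\]
The last term and its first two derivatives are $O(\eta)$. So the maximizer is unique and equals $a=a_L-\eta\E_Q\sin\eps+O(\eta^2)$. The agent's surplus is $-\log m_\beta+\eta\E_Qh(\eps)+O(\eta^2)$, and
\[
\E w_L(a+\eps)-c(a)-\pi(a)=\eta\bigl(\E h(\eps)+\beta\,\E_Q\sin\eps\bigr)+O(\eta^2).
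\]
For risky $G$, Step 1 gives $\E_Qh=\beta^2/8+O(\beta^6)$. It also shows that the last bracket equals $(\frac18-\frac12e^{-1/2})\beta^2+O(\beta^4)$. So the agent's surplus is at least $\eta\beta^2/16$, and the principal earns at least $1+\eta\beta^2/8$.

Under $w_H$, the agent's best action is $a_H$, with surplus $-\log m_{1/3}-\eta$, and the principal earns $1+\eta$ if he accepts. If $G$ is not risky, this surplus exceeds both $0$ and his surplus under $w_L$ by at least $\beta^8/2$, once $\eta$ is small.

\medskip\noindent\emph{Step 3: Combining them.}
On the middle interval, $\psi_{a_L}-c$ falls and $\psi_{a_H}-c$ rises, at rates between $1/12$ and $1/4$. So the two lines cross at a point $x_0$ at distance of order $D$ from both $a_L$ and $a_H$, and $w(x_0)-c(x_0)$ is negative and of order $D$. Since $w$ is $1$-Lipschitz, $\CE_G(a)\le w(a)+1$. Thus no action within $\sqrt D$ of $x_0$ is optimal.

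For the remaining actions, $w(a+\eps)$ agrees with $w_L(a+\eps)$ on the left and with $w_H(a+\eps)$ on the right, unless $|\eps|\ge\sqrt D/2$. By the sub-Gaussian tail bound, certainty equivalents and expected wages are uniformly within $o(1)$ of those in Step 2 as $D\to\infty$.

The two maximizers in Step 2 are well separated, uniformly in $G$ and $D$. So every best action under $w$ is within $o(1)$ of one of them, and it is near $a_H$ if $G$ is not risky. For large $D$ the agent therefore always accepts, and $V_P(w)\ge1+\eta\beta^2/16>\VL$. \qed

\end{document}
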